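# PLUMB: Learning Subtractive Mixtures under Arbitrary Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Subtractive mixtures are mixture models whose weights may be negative. They can be exponentially more compact than ordinary mixtures, but their components can cancel to any degree, and existing guarantees for learning mixtures of product distributions do not cover them. This paper shows that every subtractive mixture of $k$ product distributions on $[q]^n$ can be learned from samples, to total variation error $\varepsilon$, in time $(nq)^{O(k)}\,\mathrm{poly}(1/\varepsilon)$. No assumption is made on the weights, the separation of the components, or any condition number. The proof combines a representation theorem, in which the weights play no part, with a linear programming algorithm called *PLUMB*. Statistical query lower bounds show that the exponent is optimal up to a constant factor, even at constant error. For fixed $k$, polynomial-time algorithms follow for squared mixtures and for regression with $k$ exponential units of unbounded weight.

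## 1 Introduction

A *subtractive mixture* of $k$ product distributions is a probability distribution on $[q]^n$ of the form

$$D=\sum_{i=1}^k c_iP_i,\qquad c_i\in\mathbb R,$$

where each $P_i$ has independent coordinates. Such models are also called negative mixtures [1]. They arise whenever a linear combination of non-negative product functions is squared to obtain a distribution [2, 3, 4]. Subtraction can save exponentially many components: the uniform distribution on $m$-bit strings of even parity needs $2^{m-1}$ components with positive weights, but only $m+1$ with signed weights.

Estimating such a model through its components is like weighing a letter by weighing the postman with and without it. Three components already show the difficulty. On $\{\pm1\}^n$, let $s=\sum_jx_j$ and

$$D_\theta(x)\propto e^{2\theta s}+e^{-2\theta s}-2 .$$

As $\theta\to0$, all three components converge to the uniform distribution, and the weights grow like $1/(n\theta^2)$. Yet $D_\theta$ converges to $2^{-n}s^2/n$, which is far from uniform.

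Ordinary mixtures of $k$ product distributions over a fixed alphabet are learnable in polynomial time for every fixed $k$ [5, 6]. To our knowledge, it has been open whether this remains true when subtraction is allowed.

This paper gives a positive answer and determines the order of the exponent. PLUMB learns every subtractive mixture in time $(nq)^{O(k)}\mathrm{poly}(1/\varepsilon)$, using only marginals on at most $2k-1$ coordinates. Every statistical query algorithm has cost $n^{\Omega(k)}$ when $k\le\sqrt n$.

## 2 Relevant Studies

Rabusseau and Denis [1] learn negative mixtures by tensor decomposition, under a linear independence assumption. Loconte et al. [2, 3] prove succinctness results for squared mixtures and circuits, and train them by gradient methods. Rudi and Ciliberto [4] study the related positive semidefinite models. The distance between two mixtures with *known* parameters, which is the norm of a signed mixture, is approximated in [7, 8].

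For ordinary mixtures on the Boolean cube, Freund and Mansour [9] treat $k=2$. Feldman, O'Donnell and Servedio [5] obtain time $(n/\varepsilon)^{O(k^3)}$. The closest work is by Chen and Moitra [6], who obtain time $O_k((n/\varepsilon)^{O(k^2)})$, together with a statistical query lower bound of $n^{\Omega(\sqrt k)}$ for small $\varepsilon$. Gordon et al. [10] identify the parameters under separation assumptions. All of these concern non-negative weights. The bound proved here has a smaller exponent than that of [6], on a larger class.

Chen and Moitra also show that moments of order $O(k)$ determine an ordinary mixture, with a loss that is polynomial of degree $O(k)$ in the accuracy. Related exact statements, proved by removing one summand at a time, appear in polynomial identity testing [11]. Theorem 1 below gives a bound that is linear in the accuracy and independent of the weights.

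Describing a prefix by its correlations with tests on the future is the idea of predictive state representations [12]. Telescoping error bounds for such descriptions appear in the spectral algorithm of Hsu, Kakade and Zhang [13], whose guarantee depends on a smallest singular value. Liu and Moitra [14] avoid singular value assumptions by solving a convex program for each generated symbol. Golowich, Liu and Shetty [15] use linear programs to keep coefficients bounded during generation. The use of convex programs for this purpose is due to these two works. Both need queries to the target model, whereas PLUMB uses independent samples.

The lower bounds apply standard methods to the present class. These are the parity argument of Blum et al. [16] and the hidden-direction method of Diakonikolas, Kane and Stewart [17]. That exchangeable distributions are signed mixtures of product distributions is classical [18].

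## 3 Notation

Throughout, $q\ge2$ and $[q]=\{1,\dots,q\}$. The intervals $[1,s]$ and $(s,n]$ of coordinates are called prefixes and suffixes. For a string $u\in[q]^I$ on an interval $I$, substrings are written $u_{<j}$, $u_{>j}$, and so on. The indicator of the event $x_I=u$ is $\mathbf 1_u$, and its probability under $P$ is $P(u)$. The empty string has probability one. Expectation under the target $D$ is $\mathbb E$, and $d_{TV}$ is total variation distance.

An *$\ell$-test* on $I$ is an indicator $\mathbf 1[x_S=a]$ with $S\subseteq I$, $|S|\le\ell$ and $a\in[q]^S$. The constant $1$ is a test, and there are at most $(nq+1)^\ell$ such tests.

An *$\ell$-polynomial* $\alpha$ is a formal linear combination of $\ell$-tests. Its norm $\|\alpha\|$ is the sum of the absolute values of its coefficients. When polynomials on disjoint sets of coordinates are multiplied, their orders add and their norms multiply.

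## 4 Local Representation Theorem

The probability of a long string is a product of many factors. The aim is to estimate it without bias, under $k$ product distributions at once, using a polynomial of low order.

**Lemma 1.** *For product distributions $P$ and $Q$ on $[q]^I$,*

$$P(u)=Q(u)+\sum_{j\in I}Q(u_{<j})\,\big(P(u_j)-Q(u_j)\big)\,P(u_{>j}).$$

*Proof.* The $j$th term equals $Q(u_{<j})P(u_{\ge j})-Q(u_{\le j})P(u_{>j})$, so the sum telescopes. ∎

**Theorem 1 (Local representation theorem).** *Let $P_1,\dots,P_k$ be product distributions on $[q]^I$, with $|I|\le n$. There are $(k-1)$-polynomials $\varphi_u$ on $I$, one for each $u\in[q]^I$, such that*

$$\mathbb E_{P_i}\varphi_u=P_i(u)\quad\text{for all }i\text{ and }u,\qquad \sum_u\|\varphi_u\|\le(2nq)^{k-1}.$$

*Proof.* Use induction on $k$. For $k=1$, take the constant $\varphi_u=P_1(u)$.

For $k>1$ and each $j\in I$, let $\varphi'_{u_{>j}}$ be the polynomials for $P_1,\dots,P_{k-1}$ on the coordinates of $I$ after $j$. Define

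$$\varphi_u=P_k(u)+\sum_{j\in I}P_k(u_{<j})\,\big(\mathbf 1[x_j=u_j]-P_k(u_j)\big)\,\varphi'_{u_{>j}} .$$

This is a $(k-1)$-polynomial. The last two factors of each summand depend on disjoint coordinates, so they are independent under every $P_i$.

Under $P_k$ the middle factor has mean zero, so $\mathbb E_{P_k}\varphi_u=P_k(u)$. Under $P_i$ with $i<k$, the expectation is the right side of Lemma 1 with $P=P_i$ and $Q=P_k$. It therefore equals $P_i(u)$.

For fixed $j$, the numbers $P_k(u_{<j})$ sum to one over $u_{<j}$, and the norms of the middle factors sum to $q+1$ over $u_j$. Hence

$$\sum_u\|\varphi_u\|\le1+n(q+1)(2nq)^{k-2}\le(2nq)^{k-1}.\qquad∎$$

The identities in Theorem 1 are linear in $P_i$, so they pass to every combination $F=\sum_ic_iP_i$, however large the weights are. In particular,

$$\sum_x|F(x)|\le(2nq)^{k-1}\max_{T}\Big|\sum_xF(x)T(x)\Big|,$$

where $T$ ranges over the $(k-1)$-tests.

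## 5 Local Distributions

The algorithm uses one feature of the target: a prefix or suffix can be replaced by a polynomial of low order without changing its correlations with the other coordinates.

**Definition 1 (Local distribution).** Let $\kappa\ge1$. A distribution $D$ on $[q]^n$ is *$(\ell,\kappa)$-local* if, for every prefix or suffix $I$, there are $\ell$-polynomials $(\varphi_u)_{u\in[q]^I}$ on $I$ such that

$$\sum_u\|\varphi_u\|\le\kappa,\qquad \mathbb E[\mathbf 1_u\psi]=\mathbb E[\varphi_u\psi]\tag{1}$$

for every $u$ and every function $\psi$ of the coordinates outside $I$.

**Corollary 1.** *Every subtractive mixture of $k$ product distributions is $(k-1,(2nq)^{k-1})$-local.*

*Proof.* Apply Theorem 1 to the marginals of the components on $I$. By independence within each component,

$$\mathbb E[\varphi_u\psi]=\sum_ic_i\,\mathbb E_{P_i}[\varphi_u]\,\mathbb E_{P_i}[\psi]=\sum_ic_i\,P_i(u)\,\mathbb E_{P_i}[\psi]=\mathbb E[\mathbf 1_u\psi].\qquad∎$$

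The polynomials $\varphi_u$ depend on the unknown components, so the learner cannot compute them. One could try to build substitutes one symbol at a time, multiplying by the next indicator and then reducing the order. Nothing obvious prevents the norms in such a procedure from growing geometrically with $n$. The remedy is to choose the substitutes for all prefixes of a string together, and to choose them afresh whenever a symbol is appended.

## 6 PLUMB

PLUMB stands for Prefix Linear programs Under Moment Bounds. Given $\ell$, $\kappa$ and $\varepsilon\in(0,1)$, set

$$\Lambda=\lceil3n^2\kappa/\varepsilon\rceil,\qquad \eta=\frac1{\lceil12n^2q\kappa\Lambda/\varepsilon\rceil},\qquad G=\lceil3nq/\varepsilon\rceil .$$

The input is an estimate $\widehat{\mathbb E}T$ of $\mathbb ET$, with error at most $\eta$, for every $(2\ell+1)$-test $T$. Extending $\widehat{\mathbb E}$ linearly gives

$$|\widehat{\mathbb E}\alpha-\mathbb E\alpha|\le\eta\|\alpha\|\quad\text{for every }(2\ell+1)\text{-polynomial }\alpha.\tag{2}$$

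**Definition 2 (PLUMB).** The hypothesis $H$ is defined through its conditional distributions, by recursion on the length of the prefix. Let $u\in[q]^t$ with $0\le t<n$, and suppose that $H(u_{\le s})$ is defined for all $s\le t$.

The program $\mathrm{LP}(u)$ fixes $\alpha_0=1$. For $s=1,\dots,t$, it asks for an $\ell$-polynomial $\alpha_s$ on $[1,s]$. Writing $r_s=\alpha_s-\alpha_{s-1}\mathbf 1[x_s=u_s]$, the constraints are

$$\|\alpha_s\|\le\Lambda H(u_{\le s}),\tag{3}$$

$$\big|\widehat{\mathbb E}[r_sT]\big|\le2\eta\Lambda H(u_{<s})\quad\text{for every }\ell\text{-test }T\text{ on }(s,n].\tag{4}$$

The distribution $H(\cdot\mid u)$ is obtained as follows.

1. Run a fixed deterministic polynomial-time solver on $\mathrm{LP}(u)$. If there is a solution, set $p(ua)=\widehat{\mathbb E}\big[\alpha_t\mathbf 1[x_{t+1}=a]\big]$ for each $a\in[q]$.
2. Normalise the vector $(\max\{p(ua),0\})_a$ to sum to one. If this vector is zero, or the program is infeasible, use the uniform distribution instead.
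3. Round the first $q-1$ entries down to multiples of $1/G$, and give the remaining mass to the last entry.

Finally, set $H(ua)=H(u)H(a\mid u)$.

By construction, $H$ is always a probability distribution. When $D$ is $(\ell,\kappa)$-local and (2) holds, it has the following three properties. Their proofs are in Appendix B.

**Property 1 (Feasibility).** *For every $t<n$,*

$$\sum_{u\in[q]^t:\ \mathrm{LP}(u)\text{ infeasible}}H(u)\le\frac{n\kappa}{\Lambda}.$$

*Remark.* The unknown polynomials of Definition 1 solve the program unless one of them violates (3). That event is rare under $H$ itself, so the argument does not need $H$ to be accurate already.

**Property 2 (Additive error).** *For every $t<n$, whichever solutions the solver returns,*

$$\sum_{u\in[q]^t:\ \mathrm{LP}(u)\text{ feasible}}\ \sum_{a\in[q]}|p(ua)-D(ua)|\le4nq\kappa\Lambda\eta .$$

*Remark.* Each residual $r_s$ is carried to the end of the string by the true distribution. No product of estimated operators occurs, and each error is multiplied by $\kappa$ only once.

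**Property 3 (Accuracy).** $d_{TV}(D,H)\le\varepsilon$.

*Remark.* Property 1 uses locality for prefixes, and Property 2 uses it for suffixes. Neither involves a singular value of a moment matrix.

After the absolute values in (3) are linearised, each program has $O(n(nq+1)^\ell)$ variables and constraints. The rounding step keeps the bit length of $H(u)$ at $O(n\log G)$. Drawing a sample from $H$, or evaluating $H(x)$ exactly, takes $n$ programs.

## 7 Methodology

Upper bounds are stated in the distribution learning model of Kearns et al. [19]. The learner receives independent samples from $D$. With probability at least $1-\delta$, it must output a sampler and an evaluator for a distribution within distance $\varepsilon$ of $D$. The time bounds cover training and each use of the hypothesis.

Lower bounds are stated in the statistical query (SQ) model [20]. The learner adaptively submits functions $\phi$ with values in $[-1,1]$, and receives $\mathbb E\phi$ up to an adversarial error of at most $\tau$, the tolerance. It must succeed with probability at least $2/3$. PLUMB is an SQ algorithm with at most $(nq+1)^{2\ell+1}$ non-adaptive queries of tolerance $\eta$.

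Two families of targets on $\{\pm1\}^n$ are used. Let $U$ be the uniform distribution, and let $\chi_S(x)=\prod_{j\in S}x_j$.

The first family is $D_S=U\cdot(1+\chi_S)$ with $|S|=k-1\ge1$. For $|\theta|\le1$, the function $U\cdot\prod_{j\in S}(1+\theta x_j)$ is a product distribution. It is a polynomial of degree $k-1$ in $\theta$, with constant term $U$ and leading coefficient $U\chi_S$. Lagrange interpolation at $k$ values of $\theta$ therefore shows that $D_S$ is a subtractive mixture of $k$ product distributions.

The second family spreads the signal over all coordinates. For even $m\ge2$ and $w\in\{\pm1\}^n$, let

$$K_w(x)=\binom nm^{-1/2}\sum_{|S|=m}\chi_S(w)\chi_S(x),\qquad D_w=U\cdot(1+e^{-3m}K_w).\tag{5}$$

Lemma 2 in Appendix B shows that $D_w$ is a limit of subtractive mixtures of $m+1$ product distributions.

## 8 Results

**Theorem 2 (Learning theorem).** *Every $(\ell,\kappa)$-local distribution on $[q]^n$ can be learned from*

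$$N=O\big(n^8q^2\kappa^4\varepsilon^{-4}(\ell+1)\log(nq/\delta)\big)$$

*samples, in time polynomial in $N$ and $(nq)^{\ell+1}$. In particular, every subtractive mixture of $k$ product distributions can be learned in time*

$$(nq)^{O(k)}\,\mathrm{poly}\big(1/\varepsilon,\log(1/\delta)\big).$$

*All implied constants are absolute.*

*Proof.* Use the empirical frequencies from $N=\lceil\eta^{-2}\ln(2(nq+1)^{2\ell+1}/\delta)\rceil$ samples. By Hoeffding's inequality and a union bound, (2) holds with probability at least $1-\delta$. Since $1/\eta=O(n^4q\kappa^2\varepsilon^{-2})$, the number $N$ is as stated. Property 3 gives the accuracy, and the count at the end of Section 6 gives the running time. The second claim follows from Corollary 1. ∎

Call $g(x)=\prod_jg_j(x_j)$ a *non-negative product function* if every $g_j\ge0$. Such a function is a scalar multiple of a product distribution.

**Corollary 2 (Squared mixtures).** *Let $g_1,\dots,g_k$ be non-negative product functions. Every distribution of the form $\sum_{i,i'}A_{ii'}g_ig_{i'}$, and in particular every distribution of the form $(\sum_ic_ig_i)^2$, can be learned in time $(nq)^{O(k^2)}\mathrm{poly}(1/\varepsilon,\log(1/\delta))$.*

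*Proof.* The functions $g_ig_{i'}$ with $i\le i'$ are $k(k+1)/2$ non-negative product functions. ∎

**Corollary 3 (Regression).** *Let $x$ follow an unknown product distribution $\mu$ on $[q]^n$. Let the label $y\in[0,1]$ have conditional mean $f(x)=\sum_{i=1}^kc_ig_i(x)$, with real $c_i$ and non-negative product functions $g_i$. With probability $1-\delta$, a predictor $\hat f$ with $\mathbb E_\mu|f-\hat f|\le\varepsilon$ can be found from random examples in time $(nq)^{O(k)}\mathrm{poly}(1/\varepsilon,\log(1/\delta))$.*

*Proof.* Replace $y$ by a random bit $b$ with mean $y$, placed in coordinate $n+1$. The joint distribution is

$$D(x,b)=\mu(x)f(x)\mathbf 1[b=1]+\mu(x)(1-f(x))\mathbf 1[b=0].$$

This is a subtractive mixture of at most $2k+1$ product distributions. Learn it to error $\varepsilon/2$, and set $\hat f(x)=H(1\mid x)$.

Let $H'(x,b)=\mu(x)H(b\mid x)$. The distance $d_{TV}(H,H')$ equals the distance between the $x$-marginals of $H$ and $D$, so it is at most $\varepsilon/2$. Hence $\mathbb E_\mu|f-\hat f|=d_{TV}(D,H')\le\varepsilon$. ∎

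Corollary 3 covers the networks $\sum_ic_i\exp(\sum_jh_{ij}(x_j))$, with no bound on $c_i$ or $h_{ij}$. It also covers noisy completion of bounded tensors of any order that have non-negative factors and signed weights.

The linear exponent in Theorem 2 cannot be improved in the SQ model.

**Theorem 3 (Lower bounds).** *Suppose an SQ algorithm learns all subtractive mixtures of $k$ product distributions on $\{\pm1\}^n$ to error $\varepsilon$, using $M$ queries of tolerance $\tau$.*

*(a) If $2\le k\le n+1$ and $\varepsilon<1/4$, then*

$$M/\tau^2\ge\tfrac23\tbinom n{k-1}-1 .$$

*(b) Let $m$ be even, with $2\le m\le k-1$ and $n\ge4000m$. If $\varepsilon<e^{-4m}/8$ and $\tau\ge(m/n)^{m/4}$, then*

$$M\ge\tfrac23e^{\sqrt{mn}/8}-1 .$$

The proof is in Appendix B. By part (a) and Theorem 2, the optimal cost $M/\tau^2$ at constant error $\varepsilon<1/4$ is $n^{\Theta(k)}$ for $2\le k\le\sqrt n$. Part (b) concerns the accuracy of the queries, which is the SQ counterpart of sample size. For fixed $k\ge3$ and a small enough constant $\varepsilon$, tolerance $n^{-\Omega(k)}$ is necessary even with $2^{o(\sqrt n)}$ queries.

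The non-negativity of the *factors* cannot be dropped. For every non-empty $S$, the distribution $U+U\chi_S$ is a sum of two product functions with signed factors. The proof of part (a), applied to all such $S$, gives $M/\tau^2=\Omega(2^n)$ for that class.

## 9 Conclusion

Subtractive mixtures of a fixed number of product distributions are learnable in polynomial time, regardless of how much their components cancel. The exponent is $O(k)$, and this order is optimal for statistical query algorithms. The algorithm never estimates a component or a weight. It uses only the existence of low-order representations of prefixes and suffixes.

The results have limits. The hypothesis is an autoregressive model rather than a mixture, and the target is assumed to lie in the class. The lower bounds apply to SQ algorithms only. The factor $\varepsilon^{-4}$ in the sample size is not claimed to be optimal. For squared mixtures, Theorem 3(a) still applies because $(1+\chi_S)^2=2(1+\chi_S)$, so their exponent is located only between $\Omega(k)$ and $O(k^2)$.

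## Appendix A: Additional models

Theorem 2 applies to any class that satisfies Definition 1. Two further examples are given here. Transition and emission matrices may vary with the position.

### A.1 Subtractive mixtures of Markov chains

**Corollary 4.** *Every distribution that is a real linear combination of $k$ Markov chains on $[q]^n$ is $(2k-1,(2nq^2)^k)$-local. It can therefore be learned in time $(nq)^{O(k)}\mathrm{poly}(1/\varepsilon,\log(1/\delta))$.*

*Proof.* We first show that Theorem 1 holds for Markov chains, with order $2(k-1)$ and total norm at most $(2nq^2)^{k-1}$. The case $k=1$ is unchanged.

For $k>1$, index the interval by $1,\dots,t$. Write the last chain backwards as $P_k(u)=\prod_jR_j(u_j\mid u_{j+1})$, where $R_t$ is its final marginal. Put $R_{<j}(u)=\prod_{j'<j}R_{j'}(u_{j'}\mid u_{j'+1})$, and define

$$\varphi_u=P_k(u)+\sum_{j=1}^tR_{<j}(u)\big(\mathbf 1[x_j=u_j]-R_j(u_j\mid u_{j+1})\big)\mathbf 1[x_{j+1}=u_{j+1}]\,\varphi'_{u_{>j+1}} .$$

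Here $\varphi'$ is the family for the first $k-1$ chains started from $x_{j+1}=u_{j+1}$. The last two factors are omitted when $j=t$.

Under $P_k$, each summand has conditional mean zero given $x_{>j}$. Under $P_i$ with $i<k$, the $j$th summand has mean

$$R_{<j}(u)P_i(u_{\ge j})-R_{<j+1}(u)P_i(u_{>j}),$$

and these means telescope to $P_i(u)-P_k(u)$. The total norm is at most $1+nq(q+1)(2nq^2)^{k-2}\le(2nq^2)^{k-1}$.

Now take a non-empty prefix $[1,s]$. Use the polynomials $\mathbf 1[x_s=u_s]\,\varphi_{u_{<s}}$, where $\varphi$ is the family for the $k$ chains on $[1,s-1]$ conditioned on $x_s=u_s$. Any chain may be substituted when this event has probability zero. The Markov property gives the identity in (1) for each component, and hence for $D$. The order increases by one and the norm bound by a factor of $q$. Suffixes are symmetric. ∎

### A.2 Hidden Markov models with arbitrary transitions

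**Corollary 5.** *Consider a hidden Markov model with $h$ states, whose $q\times h$ emission matrices have full column rank and smallest singular value at least $\sigma$. Its output distribution is $(1,h\sqrt q/\sigma)$-local. It can therefore be learned in time $\mathrm{poly}(n,q,1/\sigma,1/\varepsilon,\log(1/\delta))$.*

*Proof.* Let $z_s$ be the hidden state. The rows of the pseudoinverse of the emission matrix give $1$-polynomials $\beta_1,\dots,\beta_h$ in $x_s$ such that

$$\|\beta_i\|\le\sqrt q/\sigma,\qquad \mathbb E[\beta_i\mid z_s=i']=\mathbf 1[i=i'].$$

For a prefix ending at $s$, or a suffix starting at $s$, take $\varphi_u=\sum_i\Pr(u\mid z_s=i)\,\beta_i$, summing over the states of positive probability. Then $\varphi_u$ and $\mathbf 1_u$ have the same conditional mean given $z_s$. Both are conditionally independent of the coordinates outside the interval, so (1) holds. ∎

In contrast to [13], the transition matrices may be singular.

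## Appendix B: Analysis and mathematical proofs

Whenever (3) holds for all $s$, the residual $r_s$ is an $(\ell+1)$-polynomial with $\|r_s\|\le2\Lambda H(u_{<s})$. This includes $s=1$, because $\|\alpha_0\|=1\le\Lambda$. By (2), for every $\ell$-test $T$ on $(s,n]$,

$$\big|\widehat{\mathbb E}[r_sT]-\mathbb E[r_sT]\big|\le2\eta\Lambda H(u_{<s}).\tag{6}$$

### B.1 Feasibility

*Proof of Property 1.* Let $\varphi_v$ be the prefix polynomials of Definition 1. Call a non-empty string $v\in[q]^s$ *bad* if $\|\varphi_v\|>\Lambda H(v)$. For each length $s$,

$$\sum_{v\text{ bad}}H(v)\le\frac1\Lambda\sum_v\|\varphi_v\|\le\frac\kappa\Lambda .$$

The strings $u\in[q]^t$ that have a bad prefix therefore have total $H$-mass at most $n\kappa/\Lambda$.

Suppose that $u$ has no bad prefix, and take $\alpha_s=\varphi_{u_{\le s}}$ for $1\le s\le t$. Then (3) holds. Let $T$ be an $\ell$-test on $(s,n]$. Apply (1) on $[1,s]$ with $\psi=T$, and on $[1,s-1]$ with $\psi=\mathbf 1[x_s=u_s]T$. This gives

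$$\mathbb E[\alpha_sT]=\mathbb E[\mathbf 1_{u_{\le s}}T]=\mathbb E\big[\alpha_{s-1}\mathbf 1[x_s=u_s]T\big],$$

where the second equality is immediate for $s=1$. Thus $\mathbb E[r_sT]=0$, and (4) follows from (6). So $\mathrm{LP}(u)$ is feasible. ∎

### B.2 Additive error

*Proof of Property 2.* Fix $u\in[q]^t$, any solution of $\mathrm{LP}(u)$, and $v=ua$. By (4) and (6),

$$|\mathbb E[r_sT]|\le4\eta\Lambda H(v_{<s})\tag{7}$$

for every $s\le t$ and every $\ell$-test $T$ on $(s,n]$.

Since $r_s\mathbf 1_{v_{>s}}=\alpha_s\mathbf 1_{v_{>s}}-\alpha_{s-1}\mathbf 1_{v_{\ge s}}$ and $\alpha_0=1$,

$$\mathbb E\big[\alpha_t\mathbf 1[x_{t+1}=a]\big]-D(v)=\sum_{s=1}^t\mathbb E[r_s\mathbf 1_{v_{>s}}].\tag{8}$$

Write $\mathbf 1_{v_{>s}}=\sum_z\mathbf 1_z$, where $z\in[q]^{(s,n]}$ ranges over the extensions of $v_{>s}$. Let $\varphi_z$ be the suffix polynomials of Definition 1, and let $W_s(v_{>s})=\sum_z\|\varphi_z\|$, summed over the same extensions. The residual $r_s$ depends only on the coordinates in $[1,s]$. Hence (1) and (7) give

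$$\big|\mathbb E[r_s\mathbf 1_{v_{>s}}]\big|=\Big|\sum_z\mathbb E[r_s\varphi_z]\Big|\le4\eta\Lambda\,H(v_{<s})\,W_s(v_{>s}).$$

By (2) and (3), the number $p(v)$ differs from the first term of (8) by at most $\eta\Lambda H(u)$. Therefore

$$|p(v)-D(v)|\le\eta\Lambda H(u)+4\eta\Lambda\sum_{s=1}^tH(v_{<s})\,W_s(v_{>s}).$$

The right side is non-negative and does not depend on the solution. Sum it over all $v\in[q]^{t+1}$. The first term contributes $q\eta\Lambda$. For each $s$, the numbers $H(v_{<s})$ sum to one, there are $q$ choices of $v_s$, and the numbers $W_s(v_{>s})$ sum to at most $\kappa$. The total is at most

$$q\eta\Lambda(1+4t\kappa)\le4nq\kappa\Lambda\eta .\qquad∎$$

### B.3 Accuracy

*Proof of Property 3.* Generate strings from $D$ and $H$ one symbol at a time, coupling the next symbols optimally for as long as the prefixes agree. The probability that both prefixes equal $u$ is at most $\min\{D(u),H(u)\}$. Summing over the position of the first disagreement gives

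$$d_{TV}(D,H)\le\sum_{t=0}^{n-1}\sum_{u\in[q]^t}\min\{D(u),H(u)\}\;d_{TV}\big(D(\cdot\mid u),H(\cdot\mid u)\big),\tag{9}$$

where terms with $D(u)=0$ are omitted.

Fix $t$. By Property 1, the strings with infeasible programs contribute at most $n\kappa/\Lambda$.

For a feasible $u$, let $d=(D(ua))_a$ and $g=(\max\{p(ua),0\})_a$, and let $\bar g$ be the distribution from step 2. Then $g=\|g\|_1\bar g$, also when $g=0$. Consequently,

$$2D(u)\,d_{TV}\big(D(\cdot\mid u),\bar g\big)=\big\|d-\|d\|_1\bar g\big\|_1\le\|d-g\|_1+\big|\|g\|_1-\|d\|_1\big|\le2\|d-g\|_1 .$$

Since $d\ge0$, we have $\|d-g\|_1\le\sum_a|p(ua)-D(ua)|$. Rounding moves $\bar g$ by at most $q/G$ in total variation. By Property 2, the feasible strings contribute at most $4nq\kappa\Lambda\eta+q/G$. Thus (9) gives

$$d_{TV}(D,H)\le\frac{n^2\kappa}\Lambda+4n^2q\kappa\Lambda\eta+\frac{nq}G\le\varepsilon .\qquad∎$$

### B.4 Lower bounds

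Both proofs use the oracle that answers $\mathbb E_U\phi$ whenever this is within the tolerance, and answers exactly otherwise. Fix the learner's random seed. The *reference run* is the run in which every answer is $\mathbb E_U\phi$. Its queries and its output $H$ do not depend on the target. Write $\hat\phi(S)=\mathbb E_U[\phi\chi_S]$.

*Proof of Theorem 3(a).* We have $\mathbb E_{D_S}\phi-\mathbb E_U\phi=\hat\phi(S)$. By Parseval's identity, each query has $|\hat\phi(S)|>\tau$ for at most $\tau^{-2}$ sets. So the actual run equals the reference run for all but $M/\tau^2$ choices of $S$.

Distinct distributions $D_S$ are at distance $1/2$, so $H$ is within $\varepsilon$ of at most one of them. Averaging over the seed and a uniformly random $S$ of size $k-1$, the probability of success is at most $(M/\tau^2+1)/\binom n{k-1}$. This must be at least $2/3$. ∎

**Lemma 2.** *For even $m$ with $2\le m\le n$, the function $D_w$ in (5) is a strictly positive distribution. It is a limit of subtractive mixtures of $m+1$ product distributions.*

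*Proof.* Let $y_j=w_jx_j$ and $s=\sum_jy_j$. Let $e_j$ be the $j$th elementary symmetric polynomial of $y$, so that $K_w=e_m/\sqrt{\binom nm}$. Since each $y_j^2=1$,

$$(j+1)e_{j+1}=s\,e_j-(n-j+1)e_{j-1}.$$

Suppose $s\ge2\sqrt{mn}$. Then $e_j\ge\frac s{2j}e_{j-1}>0$ for $1\le j\le m$. This is clear for $j=1$, and the inductive step is

$$(j+1)e_{j+1}\ge(s-2nj/s)\,e_j\ge(s/2)\,e_j .$$

As $m$ is even, $e_m>0$ also holds when $s\le-2\sqrt{mn}$.

Suppose instead that $|s|<2\sqrt{mn}$. For complex $\zeta$ with $|\zeta|=\rho=\sqrt{m/n}$, we have $|1+\zeta y_j|^2\le\exp(2y_j\operatorname{Re}\zeta+\rho^2)$. Cauchy's estimate for $\prod_j(1+\zeta y_j)$ gives

$$|e_m|\le\rho^{-m}e^{\rho|s|+n\rho^2/2}\le e^{5m/2}(n/m)^{m/2}\le e^{5m/2}\sqrt{\tbinom nm}.$$

In both cases $1+e^{-3m}K_w>0$. Also $\mathbb E_UK_w=0$, so $D_w$ is a distribution.

Finally, let $P_\theta=U\cdot\prod_j(1+\theta y_j)$, so that $P_0=U$. As $\theta\to0$,

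$$\frac1{m!\,\theta^m}\sum_{i=0}^m(-1)^{m-i}\binom miP_{i\theta}\longrightarrow U\cdot e_m .$$

Substituting the left side for $U\cdot e_m$ in (5) gives a linear combination of $m+1$ product distributions with total mass one. It converges to $D_w$, so it is positive for small $\theta$. ∎

The last proof uses two consequences of hypercontractivity [21, Theorems 9.21 and 9.22]. For a real polynomial $Z$ of degree at most $m$ on the uniform cube, the $L^p$ norms satisfy

$$\|Z\|_p\le(p-1)^{m/2}\|Z\|_2\quad(p\ge2),\qquad \|Z\|_2\le e^m\|Z\|_1 .\tag{10}$$

*Proof of Theorem 3(b).* Let $\gamma=e^{-3m}$ and $\tau_0=(m/n)^{m/4}\le\tau$. Since $n\ge4000m$ and $m\ge2$, we have $\tau_0\le e^{-m}/8$. By Lemma 2, for each $w$ there is a target $D'_w$ in the class with

$$d_{TV}(D'_w,D_w)\le\min\{\tau_0/4,\ e^{-4m}/16\}.$$

Choose $w$ uniformly. For a fixed $\phi$ with values in $[-1,1]$, let

$$Z(w)=\mathbb E_{D_w}\phi-\mathbb E_U\phi=\gamma\tbinom nm^{-1/2}\sum_{|S|=m}\hat\phi(S)\chi_S(w).$$

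This polynomial has degree at most $m$, and $\|Z\|_2\le\gamma(m/n)^{m/2}$. Taking $p=e^{-2}\sqrt{n/m}\ge2$ in (10) gives $\|Z\|_p\le e^{-m}\gamma\tau_0$. By Markov's inequality,

$$\Pr_w\big[|Z(w)|\ge\gamma\tau_0\big]\le e^{-mp}\le e^{-\sqrt{mn}/8}.$$

Apply this bound to the $M$ queries of the reference run, and to the indicator of $A=\{x:H(x)>U(x)\}$. Except with probability $(M+1)e^{-\sqrt{mn}/8}$, all these deviations are below $\gamma\tau_0$. Fix such a $w$. Every reference answer is within $\gamma\tau_0+\tau_0/2\le\tau$ of the truth under $D'_w$, so the learner outputs $H$.

Let $\Delta=d_{TV}(D_w,U)=\gamma\|K_w\|_1/2$. Since $\|K_w\|_2=1$, (10) gives $\Delta\ge e^{-4m}/2$. The triangle inequality and the event $A$ give, respectively,

$$d_{TV}(H,D_w)\ge\Delta-d_{TV}(H,U),\qquad d_{TV}(H,D_w)\ge d_{TV}(H,U)-\gamma\tau_0 .$$

Averaging these bounds gives $d_{TV}(H,D_w)\ge(\Delta-\gamma\tau_0)/2\ge3e^{-4m}/16$. Hence $d_{TV}(H,D'_w)\ge e^{-4m}/8>\varepsilon$, and the learner fails.

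Averaging over the seed, the probability of success is at most $(M+1)e^{-\sqrt{mn}/8}$. This must be at least $2/3$. ∎
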